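# Where Flooding Drifts: Normalization, Batch Size, and Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flooding (Ishida et al., ICML 2020) switches from gradient descent to gradient ascent whenever the training loss falls below a level $b$. Its authors conjectured that the iterates then wander at constant loss into flat regions that generalize better. We show that the conjecture is false in general, and we give conditions under which it is true. Our starting point is that flooding is a normalized method, so it keeps drifting along a manifold. With full batches and small $b$, it follows the gradient flow of the *smallest* nonzero Hessian eigenvalue, even at a fixed learning rate. This can increase both sharpness and test error. With single examples, the drift is a descent direction for the empirical Fisher trace plus an area term, and the area term can reverse it. That term vanishes for several standard models. Reusing each batch for many steps suppresses it for every smooth model.

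## 1 Introduction

We study *flooding* (Ishida et al., 2020), a regularizer that stops the training loss from reaching zero. Let $\ell_1,\dots,\ell_n$ be smooth per-example losses, with mean $L$ and with mean $L_B$ over a batch $B$. Given a learning rate $\eta$ and a *flood level* $b>0$, the update is

$$w_{k+1}=w_k-\eta s_k\nabla L_{B_k}(w_k),\qquad s_k=\operatorname{sign}\big(L_{B_k}(w_k)-b\big),\tag{1}$$

where $\operatorname{sign}(0)=1$. Ishida et al. expected the model to "random walk" at loss $b$ and to drift into a flat area with better generalization. To our knowledge, the long-run behavior of (1) has not been characterized.

Our approach comes from Dai, Ahn, and Sra (2023), who studied Sharpness-Aware Minimization (SAM). They showed that normalization keeps the updates from vanishing near a manifold of minima. The iterates oscillate across the manifold and drift along it, whereas the un-normalized method stops.

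Flooding has the same structure. Gradient descent on $\frac12(L_B-b)^2$ also targets the level $b$, but it stops on arrival. Dividing its step by $|L_B-b|$ gives (1). We therefore ask:

> ***In which direction does flooding drift, and is it toward flatness?***

### 1.1 Motivating Example and Our Contributions

Consider a linear network with one hidden neuron and two orthonormal inputs:

$$L(u,v)=\tfrac12\|vu-y\|^2,\qquad \ell_i=(vu_i-y_i)^2,\qquad u\in\mathbb R^2,\ v\in\mathbb R,\ y\ne0.\tag{2}$$

At a minimum, the nonzero Hessian eigenvalues are $v^2$ and $v^2+\|y\|^2/v^2$. Sending the first to zero sends the second to infinity, so the choice of flatness measure matters. The table summarizes what happens on this model (Theorem 4).

| Algorithm | Un-normalized flooding | Flooding, batch size one | Flooding, full batch |
|---|---|---|---|
| Behavior at the flood level | stops | minimizes the Hessian trace | trace and top eigenvalue diverge |

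**Overview of our contributions.**

1. In Section 2 we derive the drift for every batch size. It is a gradient plus an area term. We give conditions that remove the area term, and an example in which it drives flooding to arbitrarily sharp points.
2. In Section 3 we show that full-batch flooding descends the smallest nonzero Hessian eigenvalue. The learning rate need not tend to zero.
3. In Section 4 we turn to generalization. Full-batch flooding selects the worst reachable linear predictor at its training loss. Per-example flooding recovers sparse signals.

**Practical importance.** Batch size changes which regularizer flooding implements. Applying the flood level after gradient accumulation can thus have the opposite effect to applying it before.

### 1.2 Related Work

**Flooding.** The closest result is due to Karakida et al. (2023). For full batches, they show that an ascent step paired with a descent step is a finite-difference step on $\|\nabla L\|^2$; see also Liu et al. (2022). The full-batch case of Theorem 1 is a long-time version of this identity. The identity does not cover mini-batches, and even full-batch signs do not strictly alternate. Xie et al. (2022) propose a per-example variant. Holland and Nakatani (2023) propose a softened one, with stationarity guarantees that do not determine which point is selected.

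**Drift along minima.** Label noise reduces the Hessian trace (Li et al., 2022a). Normalized gradient descent and full-batch SAM reduce the top eigenvalue (Arora et al., 2022; Wen et al., 2023). We borrow the limit-map technique of these papers. Wen et al. also find that minimizers of an ascent-direction penalty favor the smallest nonzero eigenvalue, although SAM itself does not.

**Averaging.** Quadratic correctors are a classical averaging tool (Kushner, 1984). Lie brackets generated by fast oscillations are classical in control (Sussmann and Liu, 1991). Our condition for the area term to vanish holds for linear measurements of the commuting parametrizations of Li et al. (2022b).

## 2 Role of Normalization: Drifting at the Flood Level

All losses are $C^\infty$. Batches are independent uniform $m$-subsets of the examples. Each batch is used for $p$ consecutive steps. Standard flooding has $p=1$, and $p>1$ is a form of data echoing (Choi et al., 2019).

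The *flooded manifold* $\Gamma$ is the regular part of the set on which every batch has loss $b$:

- For $m<n$, it consists of the points where $\ell_1=\dots=\ell_n=b$ and the $\nabla\ell_i$ are linearly independent.
- For $m=n$, we regard $L$ as a single example, so $\Gamma=\{L=b,\ \nabla L\neq0\}$.

Let $P$ be the projection onto the tangent space of $\Gamma$, and let $\nabla_\Gamma=P\nabla$. Define

$$R=\mathbb E_B\|\nabla L_B\|^2,\qquad \Omega_{ij}=P\big(\nabla^2\ell_i\nabla\ell_j-\nabla^2\ell_j\nabla\ell_i\big).$$

### 2.1 The Limiting Flow

**Theorem 1 (Limiting Flow; Informal).** *Suppose that $m=n$, or that all $\Omega_{ij}$ vanish on $\Gamma$, or that $1\ll p\ll1/\eta$. Then flooding started near $\Gamma$ satisfies $w_k\approx Z(\eta^2k)$ for $O(1/\eta^2)$ steps, where*

$$\dot Z=-\tfrac14\nabla_\Gamma R(Z).\tag{3}$$

In these cases the limiting motion is deterministic. Counting pairs of examples gives, for $n\ge2$,

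$$R=\frac{n-m}{m(n-1)}\cdot\frac1n\sum_i\|\nabla\ell_i\|^2+\frac{n(m-1)}{m(n-1)}\|\nabla L\|^2 .$$

For $m=1$, $R$ is the trace of the empirical Fisher matrix. If also $\ell_i=\frac12F_i^2$, then $R=2b\,(\operatorname{tr}\nabla^2L+O(\sqrt b))$ on $\Gamma$. So ***per-example flooding with batch reuse drifts toward flatness for every smooth architecture.***

*Proof sketch.* The iterates oscillate at distance about $\eta$ from $\Gamma$. After a quadratic correction, each step moves their projection by $-\frac{\eta^2}4\nabla_\Gamma\|\nabla L_B\|^2$, whatever the sign $s_k$. It also moves the projection along the $\Omega_{ij}$, in proportion to the signed area swept in the normal space. While one batch is reused, the oscillation stays near a line and sweeps little area. Appendix A gives the formal statement and proof.

### 2.2 The Area Term Can Reverse the Drift

Without the conditions of Theorem 1, the conjecture fails even for batch size one.

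**Theorem 2 (Mini-Batch Counterexample).** *There are two squared losses on $\mathbb R^3$, a level $b$, and a point $w_0\in\Gamma$ with the following property. For every $\Lambda$, with probability tending to one as $\eta\to0$, flooding with $m=p=1$ reaches within $O(1/\eta^2)$ steps a point where $R$, $\operatorname{tr}\nabla^2L$ and $\lambda_{\max}(\nabla^2L)$ all exceed $\Lambda$.*

The proof is in Appendix B.

## 3 Role of Batch Size: Full Batches Flatten the Wrong Eigenvalue

We now keep the learning rate fixed and take the flood level small. Let $L=\frac12\|F\|^2$, where the residual map $F$ has Jacobian $J$. Put $K=JJ^\top$, and let $\lambda$ be its smallest eigenvalue. On the manifold of minima $M=\{F=0,\ \lambda>0\}$, the eigenvalues of $K$ are the nonzero eigenvalues of $\nabla^2L$.

### 3.1 Drift at a Fixed Learning Rate

**Theorem 3 (Full-Batch Flooding; Informal).** *Suppose that $\lambda$ is simple and $\eta\lambda_{\max}<1$. Start near $M$, with a residual that is not nearly orthogonal to the bottom eigenvector of $K$. Then $w_k\approx Y(t_k)$, where*

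$$\dot Y=-\tfrac12\nabla_M\lambda(Y),\qquad t_k=\eta^2\sum_{j<k}L(w_j).\tag{4}$$

*Proof sketch.* To first order, the residual is multiplied by $I\pm\eta K$. Ascent followed by descent damps the large eigenvalues most. Holding the loss near $b$ requires additional ascents, which amplify the large eigenvalues most. We construct a measure of misalignment that ascents preserve and that ascent–descent pairs contract. The residual therefore aligns with the bottom eigenvector, and the drift sees only $\lambda$. See Appendix C.

### 3.2 Toy Model: One Hidden Neuron

**Theorem 4 (One-Neuron Network).** *Consider the loss (2).*

1. ***Full batch, fixed learning rate.*** *Let $\Lambda<1/\eta$, and take a minimum with $\lambda_{\max}<\Lambda$. Start close enough to it, with the residual at an angle bounded away from the line $\mathbb Ru$. For every $b\in(0,L(w_0)]$, flooding reaches a point with $\lambda_{\max}(\nabla^2 L)>\Lambda$.*
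2. ***Full batch, fixed flood level.*** *Let $b<\|y\|^2/2$. For almost every $w_0$ with $L(w_0)>b$,*
$$\lim_{\tau\to\infty}\lim_{\eta\to0}\lambda_{\max}\big(\nabla^2L(w_{\lfloor\tau/\eta^2\rfloor})\big)=\infty .$$
*The same holds for the trace.*
3. ***Batch size one.*** *Let $b<\|y\|^2/2$ and $w_0\in\Gamma$. In the same double limit, the iterate converges in probability to the minimizer of $\operatorname{tr}\nabla^2L$ on its component of $\Gamma$.*

The proof is in Appendix D.

## 4 Case Study: Generalization in Regression

Let $X\in\mathbb R^{n\times d}$ have full row rank and rows $x_i$, and let $y=X\theta^\star$. For isotropic test inputs, the test error of a predictor $\theta$ is $\|\theta-\theta^\star\|^2$. Write $X^+$ for the pseudoinverse.

**Theorem 5 (Flooding Can Hurt or Help).**

1. ***Full batch.*** *Let $L(w)=\frac12\|Xw-y\|^2$, $w_0=0$, $b<L(0)$ and $\eta\|X\|^2<1$. Suppose that the smallest eigenvalue $\lambda$ of $XX^\top$ is simple, and that its eigenvector is not orthogonal to $y$. Then $L(w_k)\ge(1-\eta\|X\|^2)^2b$ for all $k$, and as $k\to\infty$,*
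$$\|w_k-\theta^\star\|^2=\|X^+y-\theta^\star\|^2+2L(w_k)/\lambda-o(1).$$
*Up to the $o(1)$ term, this is the largest test error in the row space of $X$ at training loss $L(w_k)$.*
2. ***Batch size one.*** *Let $\theta=u^2-v^2$ coordinatewise, $\ell_i=\frac12(\langle x_i,\theta\rangle-y_i)^2$, and $X\in\{\pm1\}^{n\times d}$. Let $S$ be the support of $\theta^\star$. Suppose that $\|h_S\|_1\le\varrho\|h_{S^c}\|_1$ for all $h\in\ker X$, with $\varrho<1$. Start at any point of $\Gamma$ with positive coordinates. For every large enough $\tau$, with probability tending to one as $\eta\to0$,*
$$\|\theta_{\lfloor\tau/\eta^2\rfloor}-\theta^\star\|_1\le C\sqrt b,$$
*where $C$ depends only on $X$ and $\varrho$.*

The null-space condition holds with high probability for random signs when $n\gtrsim|S|\log(ed/|S|)$ (Foucart and Rauhut, 2013). The starting point in part 2 may generalize arbitrarily badly, and un-normalized flooding would never leave it. Part 2 is the counterpart of a label-noise result of Li et al. (2022a). Both parts are proved in Appendix E.

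## 5 Conclusion

Flooding drifts because it is normalized, but the drift need not lead to flatness. Full batches descend the smallest nonzero eigenvalue. Single examples descend the Fisher trace when the area term vanishes or is suppressed by batch reuse.

Our general theorems concern smooth losses, plain updates without momentum, and starting points near the relevant manifold. For $p=1$ and nonzero $\Omega_{ij}$, we identify the area term and show that it can dominate, but we do not compute its long-run average.

# Appendix

## A Omitted Proof of the Limiting Flow

**Theorem 6 (Formal Version of Theorem 1).** *Let $Z:[0,T]\to\Gamma$ solve (3). Put $\chi=0$ if $m=n$ or all $\Omega_{ij}$ vanish on $\Gamma$, and $\chi=1$ otherwise. There is a constant $C$ such that, for all $\eta$, $p$ and $w_0$,*

$$\mathbb E\min\Big\{1,\max_{k\le T/\eta^2}\|w_k-Z(\eta^2k)\|\Big\}\le C\Big(\|w_0-Z(0)\|+\sqrt\eta+p\eta+\frac\chi p\Big).$$

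### A.1 Basic Properties and Notation

We work in a thin tube around a compact subset of $\Gamma$. Constants may depend on this set, the losses and $m$, but not on $\eta$ or $p$.

Every point of the tube can be written as $w=z+\sum_ja_j\nabla\ell_j(z)$. Here $z=\pi(w)$ is the nearest point of $\Gamma$, and both $\pi$ and $a$ are smooth. Put $\rho=\|w-z\|$ and $D=\rho+\eta$.

Write $L_B=\sum_i\beta_i\ell_i$, and put $\sigma=s\beta$, where $s$ is the sign in (1). Define

$$H_{ij}=P\nabla^2\ell_i\nabla\ell_j,\qquad\Psi(w)=z-\tfrac12\sum_{i,j}a_ia_jH_{ij}(z).$$

**Lemma 7 (One Step).** *For small $D$, a step from $w$ to $w^+$ satisfies $a^+=a-\eta\sigma+O(\eta D)$ and*

$$\Psi(w^+)-\Psi(w)=-\frac{\eta^2}4\nabla_\Gamma\|\nabla L_B\|^2(z)-\frac\eta2\sum_{i<j}(\sigma_ia_j-\sigma_ja_i)\,\Omega_{ij}(z)+O(\eta D^2).$$

*Proof.* Expanding the gradients at $z$ gives $w^+=w'+\xi$, where

$$w'=z+\sum_j(a_j-\eta\sigma_j)\nabla\ell_j(z),\qquad \xi=-\eta\sum_{i,j}\sigma_ia_j\nabla^2\ell_i(z)\nabla\ell_j(z)+O(\eta D^2).$$

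We have $\pi(w')=z$, $a(w')=a-\eta\sigma$, $\partial\pi(w')=P+O(D)$ and $\|\xi\|=O(\eta D)$. This gives the formula for $a^+$, and also

$$z^+=z-\eta\sum_{i,j}\sigma_ia_jH_{ij}+O(\eta D^2).$$

The corrector $\frac12\sum a_ia_jH_{ij}$ changes by

$$\tfrac12\sum_{i,j}\big(-\eta\sigma_ia_j-\eta\sigma_ja_i+\eta^2\beta_i\beta_j\big)H_{ij}+O(\eta D^2).$$

Subtract this from $z^+-z$. Then use $H_{ij}-H_{ji}=\Omega_{ij}$ and $\sum\beta_i\beta_jH_{ij}=\frac12\nabla_\Gamma\|\nabla L_B\|^2$. ∎

### A.2 Flooding Stays Near the Manifold

A *block* is a group of $p$ steps that share one draw of the batch.

**Lemma 8 (One Block).** *There are $r,c,C>0$ with the following property. Suppose that a block starts at $w$, with $D\le r$ and $p\eta\le r$. Put $\mu=\min\{p\eta,D\}$. Then all iterates of the block lie within $C\mu$ of $w$. Moreover, the final value $D_+$ satisfies*

$$\mathbb E D_+^q\le D^q-c\mu D^{q-1}+C\eta^q,\qquad q=1,2,3,4.$$

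*Proof.* Let $g=\nabla L_B(z)$. Its norm is bounded away from zero, and is at most some constant $G$. Write the iterates as $z+t_k\,g/\|g\|+u_k$ with $u_k\perp g$.

While the iterates remain within $(3+2G)D$ of $z$, we have $\nabla L_B=g+O(D)$ and $L_B-b=\|g\|t_k+O(D^2)$. So $u_k$ moves by $O(\eta D)$ per step. The coordinate $t_k$ moves by an amount between $c\eta$ and $2G\eta$, and it moves toward zero unless $|t_k|=O(D^2)$. Hence

$$\|u_k-u_0\|=O(p\eta D),\qquad|t_k|\le\max\{|t_0|-ck\eta,\ \kappa\},\qquad\kappa=2G\eta+O(D^2).$$

For small $r$, these bounds keep the whole block within $(3+2G)D$ of $z$. The displacement is also $O(p\eta)$, which proves the first claim.

Let $N_0$ be a large constant. If $D\le N_0\eta$, the moment bound follows from $D_+=O(\eta)$. Suppose instead that $D>N_0\eta$. Then $\rho\ge D/2$, and $\kappa\le\epsilon D$ with $\epsilon=O(1/N_0+r)$. Since $p\eta D\le r\mu$,

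$$\rho_+\le\big(\rho^2+t_p^2-t_0^2\big)^{1/2}+O(r\mu).$$

If $|t_p|>|t_0|$, then $|t_p|\le\kappa$, and so $t_p^2-t_0^2=O(\kappa\mu)$. Thus every batch gives $\rho_+\le\rho+O((1/N_0+r)\mu)$.

The batch gradients span the normal space at $z$, so at least one batch has $|t_0|\ge c\rho$. For this batch, $|t_p|\le\max\{|t_0|-cp\eta,\ |t_0|/2\}$. It follows that $t_0^2-t_p^2\ge c'\rho\mu$, and hence $\rho_+\le\rho-c''\mu$. This batch has probability $1/\binom nm$. Taking $N_0$ large and $r$ small proves the moment bound. ∎

### A.3 Tracking the Flow

*Proof of Theorem 6.* Shrink $r$ so that the $r$-neighborhood of $Z([0,T])$ lies well inside the tube. We may assume that $\|w_0-Z(0)\|$ and $p\eta$ are below $r/2$, since otherwise the claim is trivial.

Let $N=\lfloor T/(p\eta^2)\rfloor$ and $E_j=\|w_{jp}-Z(jp\eta^2)\|$. Let $\nu$ be the first $j$ with $E_j>r/2$, or $N$ if that is smaller. Index $D$, $\mu$ and $z$ by blocks. Telescoping Lemma 8 gives

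$$\mathbb E\sum_{j<\nu}\mu_jD_j^{q-1}\lesssim D_0^q+\frac{\eta^{q-2}}p,\qquad \mathbb E\max_{j\le\nu}D_j\lesssim D_0+\sqrt\eta .\tag{5}$$

The second bound follows by integrating the maximal inequality for the nonnegative supermartingale $D_j^4+C\eta^4(N-j)$, stopped at $\nu$.

Sum Lemma 7 over block $j$, freezing $z$ at $z_j$. The increment of $\Psi$ is $-\frac{p\eta^2}4\nabla_\Gamma R(z_j)$ plus three errors.

*Taylor error.* Including the effect of freezing $z$, it is $O(p\eta D_j^2)$. We have $p\eta D^2\le p\eta\,\mu D+\mu D^2$. By (5), the expected total is $O(D_0)$.

*Sampling error.* Replacing $\|\nabla L_B\|^2$ by $R$ leaves a martingale with increments $O(p\eta^2)$. By Doob's inequality, its expected maximum is $O(p\eta^2\sqrt N)=O(p\eta)$.

*Area term.* It is absent when $\chi=0$. Otherwise, within a block,

$$a_k=a_0-\eta\Big(\sum_{l<k}s_l\Big)\beta+O(p\eta D).$$

So the wedge product $\beta\wedge a_k$ equals $\beta\wedge a_0+O(p\eta D)$. Also $\eta|\sum_{l<p}s_l|=O(\mu)$, because $\|a_p-a_0\|=O(\mu)$. Therefore

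$$\Big\|\eta\sum_{k<p}s_k\,\beta\wedge a_k\Big\|\lesssim\mu D+p^2\eta^2D\lesssim\mu D+p^2\eta^2\mu .$$

By (5), the expected total is $O(D_0+1/p+p\eta)$.

Finally, $\|\Psi(w)-w\|=O(D)$, and $\nabla_\Gamma R\circ\pi$ is Lipschitz near the curve. The Euler discretization error of $Z$ is $O(p\eta^2)$. Grönwall's inequality gives $\max_{j\le\nu}E_j\le\Xi$, for a random variable with

$$\mathbb E\,\Xi\lesssim E_0+\sqrt\eta+p\eta+\chi/p.$$

If $E_\nu>r/2$, then $1\le2\Xi/r$. Otherwise $\nu=N$, and every iterate lies within $O(p\eta)$ of the start of its block. In both cases the quantity inside the expectation is $O(\Xi+p\eta)$. ∎

## B Omitted Proof of the Mini-Batch Counterexample

*Proof of Theorem 2.* Write $w=(u,z)\in\mathbb C\times\mathbb R$, and identify $\mathbb C$ with $\mathbb R^2$. Put $\gamma=1/24$, $g_1=1$, $g_2=2-\mathrm i$, and

$$\xi=e^{(\gamma-\mathrm i)z}u,\qquad F_j=\langle g_j,\xi\rangle,\qquad\ell_j=\tfrac12(F_j+1)^2,\qquad b=\tfrac12 .$$

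The line $u=0$ lies in $\Gamma$. On it, $R=\operatorname{tr}\nabla^2L=3e^{2\gamma z}$, and hence $\lambda_{\max}\ge e^{2\gamma z}$. Start at the origin. It suffices to show that $z$ reaches any given $z^\star>0$ while $u$ stays small.

Stop the process when $z$ leaves $[-1,z^\star]$, when $D>r$, or after $T/\eta^2$ steps. Until then, a step on example $j$ has sign $s=\operatorname{sign}F_j$. With $\bar\eta=\eta e^{2\gamma z}$,

$$\Delta\xi=-\bar\eta s g_j+O(\eta D),\qquad\Delta z=-\eta s\langle(\gamma+\mathrm i)g_j,\xi\rangle+O(\eta D^2).$$

The symmetric matrix $Q=\begin{pmatrix}1+\gamma&1\\1&\gamma\end{pmatrix}$ satisfies

$$Qg_1=(\gamma+\mathrm i)g_1+g_1,\qquad Qg_2=(\gamma+\mathrm i)g_2 .$$

So $V_0=z-\frac12e^{-2\gamma z}\langle\xi,Q\xi\rangle$ has increments

$$\Delta V_0=\mathbf 1_{j=1}\,\eta|F_1|-\tfrac12\eta\bar\eta\langle g_j,Qg_j\rangle+O(\eta D^2).$$

Here $\langle g_1,Qg_1\rangle=1+\gamma$ and $\langle g_2,Qg_2\rangle=5\gamma$.

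Up to $O(\eta D)$, a step changes $F_1$ by $\pm\bar\eta$ if $j=1$, and by $\pm2\bar\eta$ if $j=2$. Conditionally on the past, the triangle inequality gives

$$|F_1|+\mathbb E|F_1^+|\ge\tfrac32\bar\eta-O(\eta D).$$

Hence $V=V_0+\frac14\eta|F_1|$ satisfies

$$\mathbb E\,\Delta V\ge\tfrac14\eta\bar\eta\big(\tfrac32-1-6\gamma\big)-O(\eta D^2)=\tfrac1{16}\eta\bar\eta-O(\eta D^2).$$

Lemma 8 with $p=1$ gives (5) for this stopping time too. Thus $\mathbb E\sum\eta D_k^2=O(\eta)$ and $\mathbb E\max D_k=O(\sqrt\eta)$. The increments of $V$ are $O(\eta D)$, so its martingale part has variance $O(\eta^2)$.

Since $V=z+O(D^2)$, we obtain, uniformly up to the stopping time,

$$z_k\ge\tfrac1{16}e^{-2\gamma}\eta^2k-o_{\mathbb P}(1).$$

Choose $T>16e^{2\gamma}z^\star$. With probability tending to one, the process stops by crossing $z^\star$. ∎

## C Omitted Proof for Full-Batch Flooding

Let $\mathsf e(w)$ be a unit bottom eigenvector of $K(w)$. A superscript $\perp$ denotes the component orthogonal to $\mathsf e$.

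**Theorem 9 (Formal Version of Theorem 3).** *Let $Y:[0,T]\to M$ solve (4). Suppose that along $Y$ the eigenvalue $\lambda$ is simple and $\eta_0\lambda_{\max}(K)<1$. For each $A\ge1$ there are $\delta,C>0$ with the following property. If*

$$\eta\le\eta_0,\qquad\|w_0-Y(0)\|\le\delta,\qquad0<b\le L(w_0),\qquad\|F^\perp\|\le A|\langle F,\mathsf e\rangle|\ \text{ at }w_0,$$

*then, whenever $t_k\le T$,*

$$\|w_k-Y(t_k)\|\le C\|w_0-Y(0)\|\qquad\text{and}\qquad L(w_k)\ge b/C .$$

In particular, the error is $O(\sqrt b)$ if the start is $O(\sqrt b)$-close to $Y(0)$.

We work in a thin tube around $Y([0,T])$, in which $\lambda$, its spectral gap and $1-\eta_0\lambda_{\max}(K)$ are bounded away from zero. We argue up to the first exit from the tube. The final estimate shows that no exit occurs when $\delta$ is small. Put $\varepsilon=\sqrt{2b}$, so that $\varepsilon\le\|F(w_0)\|\lesssim\|w_0-Y(0)\|$. All constants are independent of $\eta$ and $b$.

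### C.1 Initial Phase: Reaching the Flood Level

One step changes $K$ and $\mathsf e$ by $O(\eta\|F\|)$, and gives

$$F^+=(I-s\eta K)F+O(\eta^2\|F\|^2).\tag{6}$$

So a descent multiplies $\|F\|$ by a factor in $[e^{-C\eta},1-c\eta]$. An ascent multiplies it by a factor in $[1+c\eta,3]$. For a descent, the spectral gap also gives

$$\|(F^+)^\perp\|\le(1-\eta\lambda-c\eta)\|F^\perp\|+C\eta\|F\|^2,$$

$$|\langle F^+,\mathsf e^+\rangle|\ge(1-\eta\lambda)|\langle F,\mathsf e\rangle|-C\eta\|F\|^2.$$

For small $\delta$, descents therefore preserve the condition $\|F^\perp\|\le A|\langle F,\mathsf e\rangle|$.

Let $k_0$ be the first index with $L<b$. Summing geometric series, the distance traveled before $k_0$ is $O(\|F(w_0)\|)$, and $t_{k_0}=O(\|F(w_0)\|^2)$. Theorem 9 thus holds up to $k_0$.

### C.2 The Residual Aligns with the Bottom Eigenvector

Put $\omega=F/\varepsilon$.

**Lemma 10.** *For $k\ge k_0$, we have $c\le\|\omega_k\|\le3$ and $\|\omega_k^\perp\|\lesssim e^{-c\eta^2(k-k_0)}+\varepsilon$.*

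*Proof.* **Pattern of signs.** An ascent from $w$ followed by a descent has total displacement

$$\eta\nabla L(w)-\eta\nabla L\big(w+\eta\nabla L(w)\big)=-\eta^2J^\top KF+O(\eta^2\|F\|^2).$$

This *pair* maps $F$ to $(I-\eta^2K^2)F+O(\eta^2\|F\|^2)$, which has smaller norm. The next step is therefore an ascent.

After $k_0$, the run splits into *moves*, each of which is a pair or a single ascent. Every move starts with $e^{-C\eta}\le\|\omega\|<1$. Each ascent multiplies $\|\omega\|$ by at least $1+c\eta$, so the number of consecutive single ascents is bounded.

**A measure of misalignment.** Define

$$\alpha=|\langle\omega,\mathsf e\rangle|,\qquad G=\frac{\log(I+\eta K)}{\log(1+\eta\lambda)}\succeq I,\qquad W=\alpha^{-G}\omega^\perp .$$

The function $\log(1+\eta t)/\eta$ extends analytically to $\eta=0$. So for any fixed $\alpha_0>0$, the map $(w,\omega)\mapsto W$ has bounded derivative on $\{\alpha\ge\alpha_0,\ \|\omega\|\le3\}$, uniformly in $\eta$. Assume for now that the run stays in this set.

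With $K$ frozen, the map $\omega\mapsto(I+\eta K)\omega$ leaves $W$ unchanged. The map $\omega\mapsto(I-\eta^2K^2)\omega$ multiplies the component of $W$ with eigenvalue $\lambda_i>\lambda$ by

$$\exp\Big(-\log(1+\eta\lambda_i)\big[\psi(\eta\lambda_i)-\psi(\eta\lambda)\big]\Big),\qquad\psi(t)=\frac{-\log(1-t)}{\log(1+t)} .$$

The function $\psi$ is the product of $-\log(1-t)/t$ and $t/\log(1+t)$. On $(0,1)$, the first factor is positive and has derivative at least $\frac12$. The second is increasing and at least $1$. Hence $\psi'\ge\frac12$, and the multiplier is at most $1-c\eta^2$.

The true update of $(w,\omega)$ differs from the frozen one by $O(\eta\varepsilon)$ for a single ascent, and by $O(\eta^2\varepsilon)$ for a pair. We obtain the following bounds.

- For a single ascent, $\|W^+\|\le\|W\|+C_1\eta\varepsilon$ and $\Delta\log\alpha\ge c_1\eta$.
- For a pair, $\|W^+\|\le(1-c\eta^2)\|W\|+C_1\eta^2\varepsilon$ and $|\Delta\log\alpha|\le C_1\eta^2$.

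Let $U=\|W\|+(C_1/c_1)\,\varepsilon\log(1/\alpha)$. At the start of a move, $\|W\|\le U\le\|W\|+O(\varepsilon)$. Single ascents do not increase $U$, and pairs give $U^+\le(1-c\eta^2)U+O(\eta^2\varepsilon)$. After $j$ pairs,

$$\|W\|\le e^{-c\eta^2j}\|W_{k_0}\|+O(\varepsilon).\tag{7}$$

**Removing the assumption on $\alpha$.** By Section C.1, $\|W_{k_0}\|\le\bar W$ for a constant $\bar W$ that does not depend on $\alpha_0$. At the start of a move, $\alpha<1$ and $G\succeq I$ imply $\|\omega^\perp\|\le\alpha\|W\|$. Thus $\alpha\ge c/(1+\|W\|)$.

During one frozen move, $\alpha$ shrinks by at most a constant factor. Choose $\alpha_0$ to be a small multiple of $1/(2+\bar W)$, and then take $\delta$ small. By induction over moves, (7) gives $\|W\|\le\bar W+1$, and $\alpha$ stays above $\alpha_0$.

Pairs occur with bounded gaps, so (7) proves the lemma at the start of each move. Equation (6) extends it to the middle of each pair. ∎

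### C.3 Final Phase: Drift Along the Minima

Let $\Phi(w)$ be the limit of the gradient flow of $L$ started at $w$. We use the following facts about a manifold of minimizers whose Hessian is nondegenerate in the normal directions (Arora et al., 2022; Li et al., 2022a; collected in Wen et al., 2023, Section 3):

- Near $M$, the map $\Phi$ takes values in $M$ and has a locally Lipschitz second derivative.
- It satisfies $\partial\Phi\,\nabla L\equiv0$.
- On $M$, $\Phi$ is the identity and $\partial\Phi$ is the tangent projection.

Differentiating the second fact gives $\partial^2\Phi[\nabla L,\nabla L]=-\partial\Phi\,\nabla^2L\nabla L$. So for $k\ge k_0$ and either sign,

$$\Phi(w_{k+1})-\Phi(w_k)=-\tfrac{\eta^2}2\,\partial\Phi\,\nabla^2L\nabla L+O(\eta^3\varepsilon^3).$$

Now decompose

$$\nabla^2L\nabla L=\lambda\nabla L+J^\top(K-\lambda I)F^\perp+\sum_{i,j}F_iF_j\nabla^2F_i\nabla F_j .$$

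The map $\partial\Phi$ annihilates the first term. The second term contributes $O(\varepsilon\|F^\perp\|)$, because $\partial\Phi\,J^\top$ vanishes on $M$. Since $\nabla\lambda=2\sum\mathsf e_i\mathsf e_j\nabla^2F_i\nabla F_j$, the third term equals $L\nabla\lambda+O(\varepsilon\|F^\perp\|)$. Therefore

$$\Phi(w_{k+1})-\Phi(w_k)=-\tfrac12(t_{k+1}-t_k)\nabla_M\lambda(\Phi(w_k))+O\big(\eta^2\varepsilon^2(\|\omega_k^\perp\|+\varepsilon)\big).$$

This is an Euler scheme for (4) with steps of order $\eta^2\varepsilon^2$. By Lemma 10, its errors sum to $O(\varepsilon)$ while $t_k\le T$. Grönwall's inequality and $\|w_k-\Phi(w_k)\|=O(\varepsilon)$ complete the proof of Theorem 9. ∎

## D Omitted Proof for the One-Neuron Network

*Proof of Theorem 4.* **Part 1.** Here $K=v^2I+uu^\top$. So $\lambda=v^2$ is simple, and its eigenvector is orthogonal to $u$. On $M=\{u=y/v\}$, the flow (4) reads

$$\dot v=-\frac{v}{1+\|y\|^2/v^4}.$$

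Thus $v^2$ decreases to zero. The top eigenvalue $v^2+\|y\|^2/v^2$ is continuous along the flow and tends to infinity. Apply Theorem 9 up to the first time at which it equals $(\Lambda+1/\eta)/2$.

**Part 2.** We use two standard facts about analytic gradient flows. A trajectory with an accumulation point converges, by Łojasiewicz's theorem. The trajectories that converge to strict saddles form a null set, by the center-stable manifold theorem.

The gradient flow of $L$ conserves $\|u\|^2-v^2$ and keeps $vu$ bounded. It is therefore bounded, and it converges. The critical points with $L>0$ have $v=0$ and $u\perp y$, and they are strict saddles. The set $\{u\parallel y\}$ is null and invariant.

So almost every trajectory starting above level $b$ crosses that level at a point $z_0$ with $u\not\parallel y$. The crossing is transversal. Flooding coincides with gradient descent until it crosses, so it comes within $O(\eta)$ of $z_0$ after $O(1/\eta)$ steps. By Theorem 6, it remains to study (3) from $z_0$.

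Put $\varepsilon=\sqrt{2b}<\|y\|$. The level set is parametrized by $u=(y+\varepsilon\omega)/v$, with $\|\omega\|=1$ and $v\ne0$. In these coordinates,

$$R=\varepsilon^2\Big(v^2+\frac{(\langle y,\omega\rangle+\varepsilon)^2}{v^2}\Big).$$

The level set is closed and regular, and $R\ge0$, so the flow exists for all time.

The critical points of $R$ have $\omega=\pm y/\|y\|$ and $v^2=\|y\|\pm\varepsilon$. Each is a nondegenerate minimum in $v$ and a nondegenerate maximum in $\omega$. Its one-dimensional stable manifold therefore lies in $\{u\parallel y\}$, which is invariant under (3) by reflection symmetry.

Hence $Z$ has no accumulation point, and $\|Z\|\to\infty$. Since $v^2\le R/\varepsilon^2$ stays bounded, $\|u\|\to\infty$. Finally, $\lambda_{\max}(\nabla^2L)\ge\partial_v^2L=\|u\|^2$ and $\operatorname{tr}\nabla^2L=2v^2+\|u\|^2$.

**Part 3.** Each component of $\Gamma$ is a branch of $\{vu=y'\}$, where $y_i'=y_i\pm\sqrt b$ and $y'\ne0$. Its tangent is $(u,-v)$. Modulo normal vectors, the bracket is a multiple of $(u_2,-u_1,0)$, which is orthogonal to this tangent. So $\Omega_{12}=0$, and Theorem 6 applies with $\chi=0$.

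On the branch,

$$R=2b\operatorname{tr}\nabla^2L=2b\big(2v^2+\|y'\|^2/v^2\big).$$

This function is coercive and has a single critical point. The flow converges to it. ∎

## E Omitted Proof for the Case Study

*Proof of Theorem 5.* **Part 1.** Here $K=XX^\top$ is constant, and $F^+=(I-s\eta K)F$ holds exactly. This gives the lower bound on $L(w_k)$. The arguments of Sections C.1 and C.2 apply with no remainder terms and no smallness assumption, so $F_k^\perp\to0$.

The iterates stay in the row space of $X$. Every $w$ in that space has $w=X^+y+X^+F$, and hence

$$\|w-\theta^\star\|^2=\|X^+y-\theta^\star\|^2+F^\top K^{-1}F .$$

The last term is at most $2L(w)/\lambda$, with equality when $F^\perp=0$.

**Part 2.** Products and functions of vectors are taken coordinatewise. Put $F_i=\langle x_i,\theta\rangle-y_i$. The vector $\nabla^2F_i\nabla F_j=4(x_ix_ju,\ x_ix_jv)$ is symmetric in $i$ and $j$, so $\chi=0$.

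On the relevant component of $\Gamma$, we have $X\theta=y'$ with $|y_i'-y_i|=\sqrt{2b}$. There, $R=8b(\|u\|^2+\|v\|^2)$. The flow (3) therefore has the form

$$\dot u=-4bu+u\,(X^\top\zeta),\qquad\dot v=-4bv-v\,(X^\top\zeta),$$

for a multiplier $\zeta(\tau)\in\mathbb R^n$.

The flow is bounded, because $R$ decreases. It also satisfies $uv=e^{-8b\tau}u_0v_0$. So it stays in the positive orthant, where the $\nabla F_i$ are independent, and it exists for all time.

As in Woodworth et al. (2020), we use the identity $\log(u/v)=\operatorname{arcsinh}(\theta/(2uv))$. It shows that

$$g(\tau)=\frac1{8b\tau}\Big[\operatorname{arcsinh}\Big(\frac{e^{8b\tau}\theta}{2u_0v_0}\Big)-\log\frac{u_0}{v_0}\Big]$$

lies in the row space of $X$.

The pair $(\theta,g)$ stays bounded as $\tau\to\infty$. Any limit point $(\hat\theta,\hat g)$ has $\|\hat g\|_\infty\le1$, and $\hat g_j=\operatorname{sign}\hat\theta_j$ whenever $\hat\theta_j\neq0$. These are the optimality conditions for minimizing $\|\theta\|_1$ subject to $X\theta=y'$.

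Compare $\hat\theta$ with the feasible point $\theta'=\theta^\star+X^+(y'-y)$. The difference $h=\hat\theta-\theta'$ lies in $\ker X$. The inequality $\|\hat\theta\|_1\le\|\theta'\|_1$ gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\|\theta'_{S^c}\|_1$. By the null-space condition,

$$\|h\|_1\le\frac{2(1+\varrho)}{1-\varrho}\,\|X^+(y'-y)\|_1=O(\sqrt b).$$

So every limit point of $\theta(\tau)$ lies within $O(\sqrt b)$ of $\theta^\star$. Theorem 6 transfers this bound to the iterates. ∎
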